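# The Cost of Determinism in Automata Linear Dynamic Logic on Finite Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata Linear Dynamic Logic on Finite Traces (ALDL$_f$) expresses temporal constraints with nondeterministic path automata, which move in both directions and may test other formulas. We ask what it costs to make every path automaton deterministic when tests may be nested without limit.

For a formula given by one test-free forward automaton with $n$ states, the worst-case increase in size, as Smith and Vardi measure it, lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n^{2/3}\log^2 n)}$. It is therefore neither polynomial nor fully exponential. The lower bound comes from a trade-off: with $d$ levels of branching on tests, $2^{\Omega(n/d)}$ states can be necessary. If repeated subformulas are counted only once, then every ALDL$_f$ formula has a deterministic equivalent of polynomial size.

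## 1. Introduction

Smith and Vardi [SV25] obtained ALDL$_f$ from Linear Dynamic Logic [DV13] by replacing regular expressions with nondeterministic automata and adding backward moves. One of their motivations was to give specifications an explicit local state. Local state does not in itself call for nondeterminism, so it is natural to ask how much the nondeterminism contributes.

For ordinary automata, removing nondeterminism has an exponential cost. This remains true when the deterministic automaton may move in both directions, as the recent resolution of the Sakoda–Sipser problem shows [OAI26]. A path automaton has a further resource. Before choosing a transition it can test another formula, whose automata can run tests of their own.

Our main contribution is to show that nested tests absorb part of the cost of determinization, but not all of it. Call a formula $\langle\alpha\rangle\chi$ *simple* if $\alpha$ has only forward transitions, with no tests, and $\chi$ is propositional. The language of every simple formula with $n$ states is defined by a deterministic formula whose size is $2^{O(n^{2/3}\log^2 n)}$ times the length of the original propositional parts. For an explicit simple formula over three propositions, size $2^{\Omega(\sqrt n)}$ is necessary, however deeply tests are nested.

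The relevant parameter is the number of levels at which automata *branch* on the results of tests. With $d$ such levels, our explicit formula requires $2^{\Omega(n/d)}$ states. Thus polynomially many states require depth $\Omega(n/\log n)$. This is optimal up to the logarithm, because depth $n+1$ suffices. The latter construction extends to all of ALDL$_f$, including backward moves and nested tests. It gives a polynomial determinization when subformulas are shared.

### 1.1 Outline

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 defines the deterministic fragment. Sections 5 and 6 give the translations with and without sharing. Section 7 prepares the lower bounds, and Section 8 proves them and collects the results.

## 2. Preliminaries

A *trace* is a nonempty sequence $\pi_0\ldots\pi_\ell$ of sets of atomic propositions. We always write $\ell$ for its last position.

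ALDL$_f$ formulas are built from atomic propositions by Boolean connectives and the modalities $\langle\alpha\rangle\chi$ and $[\alpha]\chi$. The *path automaton* $\alpha=(R,T,\Delta,r,G)$ has states $R$, labels $T$, transitions $\Delta$, start state $r$ and accepting states $G$. A label has one of three forms:

- $\zeta$, which checks the propositional formula $\zeta$ and moves one position forward;
- $\zeta^-$, which checks $\zeta$ and moves one position backward;
- a *test* $\psi?$, which checks an arbitrary formula $\psi$ and stays in place.

We call $\zeta$ or $\psi$ the *condition* of the transition. A *configuration* is a pair of a position and a state. The formula $\langle\alpha\rangle\chi$ holds at $i$ if some walk from $(i,r)$, staying within the trace, reaches an accepting state at a position where $\chi$ holds. The formula $[\alpha]\chi$ is equivalent to $\neg\langle\alpha\rangle\neg\chi$. The language $\mathcal L(\varphi)$ consists of the traces that satisfy $\varphi$ at position $0$. Conditions count as subformulas.

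The *size* $|\varphi|$ is that of [SV25]. Atoms have size 1, a Boolean connective adds 3, and a modality with automaton $\alpha$ adds
$$4+2|\Delta|\log|R|+\sum_{\psi?\in T}|\psi| .$$
Logarithms are to base 2.

All matrices are Boolean, and we identify them with relations, composed from left to right. The monoid of relations on a set $H$ is $\mathcal B_H$, with identity $I_H$. We write $\mathcal B_k$ when $H=\{1,\dots,k\}$. A matrix $M$ of formulas has a value $M(i)$ at each position $i$.

## 3. Related Work

Halpern and Reif [HR83] studied dynamic logic with deterministic programs over arbitrary structures, where the restriction reduces expressive power. On finite traces, with automata as programs, only succinctness is at stake.

Sakoda and Sipser [SS78] asked for the cost of simulating nondeterministic automata by two-way deterministic ones. Geffert and Ištoňová [GI10] related that question to automata with one pebble. The closest result to ours is the OpenAI preprint [OAI26]. It shows that an $s$-state two-way deterministic automaton deciding whether a product of relations on $h$ points is nonempty satisfies $4(s+2)^2\ge 2^{\lfloor (h-2)/31\rfloor}$. That model has no tests. Our Lemmas 7.1 and 7.2 are its rank-loss argument, transferred from matchings to partitions, and we claim no new idea in them. The new steps are Lemmas 7.3 and 8.1, which allow the argument to be repeated through any number of levels.

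On the side of upper bounds, Rhodes [Rho74] showed that $\mathcal B_n$ has Krohn–Rhodes complexity $n-1$. This counts levels but does not bound their size, and general cascade constructions are exponential [MP90]. Section 5 can be read as a polynomial-size logical counterpart of his theorem. It uses the splitting of a matchable relation into a permutation and a reflexive relation (see [GV21]). It also treats two-way loops through pairs of states, as in [Bir93].

The descent through ranks in Section 6 is in the spirit of factorization forests [Sim90]. Lemma 6.1 is a version of a classical tree traversal [HU67, Sip80, DFJL17]. We know of no earlier subexponential bound comparable to Theorem 6.4.

## 4. Introducing Deterministic ALDL$_f$

### 4.1 Syntax and Measures

**Definition 4.1.** A formula is *deterministic* if, in each of its path automata, any two transitions leaving the same state have distinct conditions that never hold at the same position of a trace.

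Distinctness is no restriction. Equal conditions that exclude each other are unsatisfiable, so their transitions can be dropped.

**Definition 4.2.** The *number of states* of a formula is the sum of $|R|$ over its distinct modal subformulas. Its *shared size* is the number of its distinct subformulas plus the number of transitions in their automata.

**Definition 4.3.** The *branching depth*, or *depth*, of a propositional formula is 0. A Boolean combination has the maximum depth of its operands. The depth of $\langle\alpha\rangle\chi$ or $[\alpha]\chi$ is the least $d\ge1$ such that

1. $\chi$ and all conditions of $\alpha$ have depth at most $d$, and
2. no state of $\alpha$ has two outgoing transitions whose conditions have depth $d$.

Depth is at most the nesting depth of modalities, and it can be much smaller. A test that can only abort a walk does not increase it.

**Lemma 4.4.** A deterministic formula $\varphi$ of depth $d$ with $s$ states satisfies $|\varphi|\ge s$ and $|\varphi|\ge 2^{d-1}$.

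*Proof.* The syntax of [SV25] requires every state to occur in a transition. Hence $|R|\le 4+2|\Delta|\log|R|$, which gives the first bound. The second is trivial for $d\le1$. For $d\ge2$, either an immediate subformula has depth $d$, or the outermost automaton has two distinct tests of depth $d-1$. The bound follows by structural induction. ∎

### 4.2 Examples

The usual temporal operators are deterministic. For instance, $\psi\,\mathcal U\,\chi$ is $\langle\alpha\rangle\chi$, where $\alpha$ has transitions $(r,\psi?,r')$ and $(r',\mathbf{true},r)$ and accepts in $r$. The next operator $X$, the past versions of both operators, and the formulas *first* and *last* are similar. In each case no state has two outgoing transitions. These operators therefore preserve depth at most $d$, for every $d\ge1$.

Our hard example is a form of one-way liveness [SS78]. For $n\ge2$, let the valuations of two propositions name four relations on $\{1,\dots,n\}$:

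- the cyclic shift;
- the transposition of 1 and 2;
- the identity with $(1,2)$ added;
- the identity with $(1,1)$ removed.

The automaton $\alpha_n$ has states $1,\dots,n$, and it starts and accepts in state 1. It moves forward from $p$ to $q$ whenever $(p,q)$ lies in the relation named at the current position. With a third proposition *end*, put
$$\mathrm{live}_n=\langle\alpha_n\rangle\,\mathit{end}.$$
This is a simple formula of size $O(n\log n)$.

## 5. From ALDL$_f$ Formulas to Shared Deterministic Formulas

With sharing, a Boolean circuit over given formulas is itself a formula. So we may apply any polynomial-time function to the truth values at a position. This adds polynomial shared size and no depth.

### 5.1 Construction

**Lemma 5.1.** Let $M$ be an $m\times m$ matrix of deterministic formulas of depth at most $d$, and let $e_1$ be the first unit vector. The vector
$$x(i)=M(i)M(i+1)\cdots M(\ell)\,e_1$$
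is defined by deterministic formulas of depth at most $d+m$, with additional shared size polynomial in $m$.

*Proof.* We use induction on $m$. For $m=1$, take $M\,\mathcal U\,(M\wedge\mathit{last})$.

Let $m>1$. If $M(i)$ contains a permutation matrix, let $\sigma(i)$ be one, and otherwise let $\sigma(i)=I$. Call $i$ a *stop* if $i=\ell$ or $M(i)$ contains no permutation matrix.

At a stop $i<\ell$, König's theorem covers the ones of $M(i)$ by at most $m-1$ rows and columns. Taking one rank-one matrix for each gives $M(i)=A(i)B(i)$ with inner dimension $m-1$. Let $A(\ell)$ be $M(\ell)$ without its last column. All these choices can be made in polynomial time.

Let $j$ be the first stop at or after $i$. We construct formulas for
$$C(i)=M(i)\cdots M(j-1)\,A(j).$$
The entries of $\tau(i)=\sigma(i)\cdots\sigma(\ell-1)$ are defined at depth $d+1$ by a deterministic automaton that follows the permutations to the last position. Away from stops, the matrix $N(t)=\tau(t)^{-1}M(t)\tau(t+1)$ contains $I$. Moreover $C(i)=\tau(i)Z(i)$, where
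$$Z(i)=N(i)\cdots N(j-1)\,\tau(j)^{-1}A(j).$$
A path through the matrices $N(t)$ that returns to an index could have waited there instead. So $m-1$ changes of index suffice, and $Z=Z^{m-1}$ for
$$Z^0_{pq}=\neg\mathit{stop}\ \mathcal U\ \big(\mathit{stop}\wedge(\tau^{-1}A)_{pq}\big),$$
$$Z^{h+1}_{pq}=Z^0_{pq}\vee\Big(\neg\mathit{stop}\ \mathcal U\ \big(\neg\mathit{stop}\wedge\bigvee_{p'}(N_{pp'}\wedge XZ^h_{p'q})\big)\Big).$$

Now let $M'(i)=B(i)C(i+1)$ at stops $i<\ell$, and let $M'(i)=I$ elsewhere. This matrix has dimension $m-1$ and depth at most $d+1$. The inductive hypothesis gives formulas for its vector $x'$.

We check $x(i)=C(i)x'(i)$ by downward induction on $i$. At $\ell$, both sides equal $A(\ell)e_1$. At a position that is not a stop, $C(i)=M(i)C(i+1)$ and $x'(i)=x'(i+1)$. At a stop $i<\ell$,
$$C(i)x'(i)=A(i)B(i)C(i+1)x'(i+1)=M(i)x(i+1).$$
Each of the $m$ levels adds polynomial shared size. ∎

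Applied to $\begin{pmatrix}1&0\\ b&M\end{pmatrix}$, the lemma solves any recurrence
$$y(\ell)=b(\ell),\qquad y(i)=b(i)\vee M(i)\,y(i+1).\tag{1}$$
Its mirror image solves recurrences that run in the other direction.

### 5.2 Extension to All Formulas

**Theorem 5.2.** Every ALDL$_f$ formula has a deterministic formula of polynomially larger shared size that holds at the same positions of every trace. For a simple formula with $n$ states, depth $n+1$ suffices.

*Proof.* We translate subformulas from the inside out. Consider $\langle\alpha\rangle\chi$ with $n$ states, and suppose its conditions and $\chi$ are already translated. Let the matrices $F$, $P$ and $S$ record the forward, backward and test transitions whose conditions hold. Let $g_q$ be $\chi$ if $q$ is accepting, and **false** otherwise.

For a simple formula, solve (1) with $b=g$ and $M=F$.

In general, we first compute the matrix $L(i)$ of pairs $(p,q)$ with a walk from $(i,p)$ to $(i,q)$. Put $L_0=S^*$, the reflexive transitive closure. Given $L_h$, define $E^+(\ell)=0$ and
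$$E^+(i)=F(i)\,\big[L_h(i+1)\vee L_h(i+1)E^+(i+1)L_h(i+1)\big]\,P(i+1).$$
This is an instance of (1) with $n^2$ unknowns. Define $E^-$ symmetrically, and put $L_{h+1}=(S\vee E^+\vee E^-)^*$. Every pair in $L_h(i)$ is witnessed by a walk.

Conversely, we claim that $L_h(i)$ accounts for every walk from $i$ back to $i$ that crosses each boundary between positions at most $2h$ times. This is clear for $h=0$. For $h+1$, split the walk at its visits to $i$, and consider a piece that goes to the right. On each boundary it crosses, mark the first forward crossing and the last backward crossing. Between consecutive marked steps, the walk returns to where it began and crosses each boundary at most $2h$ times. So the piece is counted in $E^+(i)$. Pieces that go to the left are symmetric, which proves the claim.

A walk without repeated configurations crosses each boundary at most $2n$ times. Hence $L=L_n$.

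Finally, solve (1) with $b=Lg$ and $M=LF$. By splitting at first crossings, we see that the solution covers exactly the successful walks that end at or after their starting position. The mirror image covers the rest. Altogether we have used $O(n)$ recurrences of polynomial dimension. ∎

## 6. From Simple Formulas to Unshared Deterministic Formulas

The preceding construction lowers the dimension by one at each level, so its output can be exponentially large when written out. We now use larger automata to lower the dimension in larger steps.

### 6.1 Routines

Fix $n$ and an even $k$ with $2\le k\le n$. A *routine* is a deterministic program with $O(k\log n)$ bits of memory. It walks along the trace in both directions, queries previously constructed formulas at its current position, and may accept.

A routine is a deterministic path automaton $\alpha$ with $n^{O(k)}$ states, in which a query is a pair of transitions $\psi?$ and $(\neg\psi)?$. It defines the formula $\langle\alpha\rangle\mathbf{true}$. A *pass* constructs $n^{O(1)}$ formulas in this way.

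Suppose we start with *first*, *last* and $n^{O(1)}$ propositional formulas of size $O(\lambda)$. An automaton pays for each test only once. So a pass multiplies the maximum size by $n^{O(1)}$ and adds $n^{O(k)}$. After $D\le n^{O(1)}$ passes, every formula has
$$\text{depth at most }D+1,\qquad n^{O(k)}\text{ states},\qquad\text{size at most }\lambda\, n^{O(k+D)}.\tag{2}$$

A *scanner* reads the trace from left to right, with memory $w_t$ of $O(k\log n)$ bits at position $t$. It starts with $w_0=\mathit{new}$. It computes $w_{t+1}=f_t(w_t)$ from the formulas at $t$ and $t+1$, within the same memory bound.

**Lemma 6.1.** The positions $t$ with $w_t=\mathit{new}$ can be defined in two passes.

*Proof.* Form a tree on all pairs $(t,w)$. The parent of $(t,w)$ is $(t+1,f_t(w))$, and the pairs with $t=\ell$ are the children of an extra root. Order siblings by $w$.

A routine can continue the depth-first traversal of this tree from any point, since the next step is determined locally. The node $(0,\mathit{new})$ lies in the subtree of $(t,\mathit{new})$ exactly when the traversal meets it if started on entering $(t,\mathit{new})$, but not if started on leaving $(t,\mathit{new})$. ∎

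### 6.2 Definitions and Lemmas

The *triangular rank* of a matrix is the largest $r$ for which there are rows $x_1,\dots,x_r$ and columns $y_1,\dots,y_r$ with entry 1 at each $(x_i,y_i)$ and entry 0 at each $(x_i,y_j)$ with $j>i$.

An $m\times m$ matrix $M$ of formulas defines a graph with a layer of $m$ vertices at each position. The edges from layer $t$ to layer $t+1$ are given by $M(t)$. Call an interval $[a,b]$ *high* if $M(a)\cdots M(b-1)$ has triangular rank at least $m-k$.

In a high interval, choose a path $P_i$ from $x_i$ to $y_i$ for each $i\le m-k$. We call these the *main paths*. If a vertex of $P_i$ reaches or equals a vertex of $P_j$, then $j\le i$. In particular the main paths are disjoint, and they miss exactly $k$ vertices of each layer.

**Lemma 6.2.** Let $3k<m\le n+1$. In $O(m/k)$ passes we can divide the positions into intervals, called *segments*, so that every high interval meets at most $(m+2)^{\lceil m/k\rceil}$ segments. The first position of each segment $[a,b]$ is marked, and $M(a)\cdots M(b-1)$ is available there.

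*Proof.* We work in rounds, maintaining a division into segments and a classification of the vertices as *open* or *removed*. The invariant is that no edge within a segment leads from a removed vertex to an open one. Initially there is one segment and all vertices are open.

*One round.* The *cone* of an open vertex $v$ is the set of vertices reachable from $v$ through open vertices within its segment. Let $o(v)$ be the first layer in which the cone has more than $3k$ vertices, or $\infty$ if there is none. One pass compares the values of $o$ within each layer, by following two cones at a time.

Next, a scanner divides the segments into pieces. When it starts a piece at layer $a$, it lets $Y_a$ be the $2k$ open vertices there with the largest values of $o$. Ties are broken by index, and all open vertices are taken if there are fewer than $2k$. It lets $Y_{t+1}$ be the set of open successors of $Y_t$, truncated to $2k$ elements if it is larger. It also follows the cone of a vertex of $Y_a$ with least $o$. It starts the next piece at the first $t>a$ such that

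1. an old segment begins at $t$, or
2. $o(v)=t$ for some $v\in Y_a$, or
3. $|Y_t|<k$ and layer $t$ has more than $3k$ open vertices.

Lemma 6.1 marks the pieces, which become the new segments. We then remove every open vertex whose cone, within its new segment, has at most $3k$ vertices in each layer. The cone of an open successor is contained in the cone of its predecessor, so the invariant is preserved. A round takes $O(1)$ passes.

*Number of rounds.* In each piece, rule 2 ensures that the vertices of $Y_a$ are removed, and hence so are those of every $Y_t$. By rule 3 and the choice of $Y_a$, a layer with more than $3k$ open vertices loses at least $k$ of them. Once no such layer remains, one more round removes everything. So $\lceil m/k\rceil$ rounds suffice.

*Number of segments.* Fix a high interval and its main paths. Suppose that, in some round, consecutive pieces start at $a$ and $t$, both inside this interval and inside one old segment. We claim that, at the start of the round, some main path is open at $a$ and removed at $t$.

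Otherwise, by the invariant, the same main paths are open throughout $[a,t]$. Let $p$ be their number.

- Rule 2 cannot apply at $t$. If $p<2k$, no layer of $[a,t]$ has more than $3k$ open vertices. If $p\ge2k$, consider the $2k$ open main paths of least index. Up to layer $t$, the cones of their vertices at layer $a$ contain only vertices of these paths and at most $k$ others per layer. So $2k$ vertices of layer $a$ have $o>t$, and therefore all vertices of $Y_a$ do.
- Rule 3 cannot apply at $t$. If it did, then $p>2k$, so $|Y_a|=2k$. Let $t'\in[a,t)$ be the last layer with $|Y_{t'}|=2k$. No truncation occurs after $t'$. At least $k$ vertices of $Y_{t'}$ lie on main paths, and these paths stay open. Hence $|Y_t|\ge k$.

This proves the claim. A main path passes from open to removed at most once in an old segment. So each round multiplies the number of segments meeting the high interval by at most $m+2$.

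*Products.* Fix the final segments. For each vertex $v$, we determine which vertices $y$ in the last layer of its segment it reaches. We use one pass for each round, in order.

If $v$ was removed in round $j$, a routine follows its cone through the vertices that were open at the start of round $j$. This cone has at most $3k$ vertices per layer. The routine accepts if the cone contains $y$. It also accepts if the cone has an edge, within the segment, to a vertex that was removed earlier and reaches $y$. Every path from $v$ to $y$ falls under one of these two cases. ∎

Low triangular rank does not directly give a factorization through a smaller dimension. A product of sufficiently many such matrices does have one.

**Lemma 6.3.** A product of $m^2$ matrices, each $m\times m$ and of triangular rank less than $m-k$, can be written as $AB$ with inner dimension $m-k/2$. Circuits of polynomial size and polylogarithmic depth compute $A$ and $B$ from the factors.

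*Proof.* Consider the layered graph of the factors. If at most $m-k/2$ vertices separate the first layer from the last, let $A$ and $B$ record reachability to and from them.

Otherwise, Menger's theorem gives more than $m-k/2$ disjoint paths across the graph. Let $c(v)$ be the set of first-layer vertices that reach $v$. Along a path this set only grows, and it changes fewer than $m$ times. So at one of the $m^2$ steps it changes on none of the paths.

At that step, choose one path for each value of $c$ that occurs on the paths. Order the chosen paths by nonincreasing $|c|$. An edge from the $i$th path to the $j$th implies $c_i\subseteq c_j$, and hence $j\le i$. This is a triangular submatrix of one factor, so fewer than $m-k$ values occur on the paths.

Fewer than $k/2$ vertices per layer lie off the paths. Thus some layer has at most $m-k/2$ values of $c$. For each such value, put $A(x,c)=1$ if $x\in c$. Put $B(c,y)=1$ if some vertex of that layer with value $c$ reaches $y$. In both cases, pad with zeros to the required dimension.

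Reachability has circuits of polynomial size and polylogarithmic depth. So does maximum flow with unit capacities: it is in randomized NC [KUW86], and the random bits can be fixed [Adl78]. A minimum separator is then found by reachability in the residual graph. ∎

### 6.3 Construction

**Theorem 6.4.** Let $\langle\alpha\rangle\chi$ be a simple formula with $n\ge2$ states. Let $\lambda$ be the total size of $\chi$ and the conditions of the transitions. For every even $k$ with $2\le k\le n$, there is a deterministic formula with the same language that satisfies (2), where
$$D=O\big((n/k)^2\log n+(n/k)\log^{O(1)}n\big).$$
In particular, there is one of size $\lambda\cdot2^{O(n^{2/3}\log^2n)}$.

*Proof.* We maintain an $m\times m$ matrix $M$ and vectors $u,v$ of formulas. The values of $u$ and $v$ do not depend on the position, and the trace is in the language exactly when
$$u\,M(0)\cdots M(\ell-1)\,v=1 .$$
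We set $M(\ell)=I$. Initially $m=n+1$. We take the transition matrix of $\alpha$ and add an absorbing state, entered from an accepting state when $\chi$ holds. The vector $u$ selects the start state. The vector $v$ selects the absorbing state, and also the accepting states if $\chi$ holds at $\ell$.

While $m>3k$, we perform the following stage.

1. Apply Lemma 6.2, and multiply the product of each segment $[a,b]$ by $M(b)$.
2. Merge neighboring segments in pairs, starting from the left, and multiply their matrices. This takes $O(1)$ passes, because a routine can count marks modulo 2 or fetch an entry from the next mark. Repeat $O((m/k)\log m)$ times, until every resulting block except the last has more than $(m+2)^{\lceil m/k\rceil}$ segments. The matrices of these blocks have triangular rank less than $m-k$.
3. Divide the blocks from the left into groups of $m^2$, and fetch the matrices of each group to its first position. For every group except the last, Lemma 6.3 gives a factorization $A_jB_j$, for $j=1,\dots,g$. Compute also the product $Q$ of the last group. One pass evaluates one layer of a circuit, so this takes $\log^{O(1)}n$ passes.
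4. Put $u'=uA_1$ and $v'=B_gQv$. Let $M'$ be $B_jA_{j+1}$ at the first position of group $j<g$, and $I$ elsewhere. If $g=0$, use $M'=I$, $u'=(uQv)\,e_1^{\mathsf T}$ and $v'=e_1$.

A stage preserves the value of the product and lowers $m$ by $k/2$. It takes $O((n/k)\log n+\log^{O(1)}n)$ passes. After $O(n/k)$ stages we have $m\le3k$, and a single routine finishes by the subset construction. Taking $k$ close to $n^{2/3}$ in (2) gives the last assertion. ∎

## 7. Toward the Lower Bounds

### 7.1 Partition Monoids

A *diagram* is a partition of a set of left points $1,\dots,r$ and right points $1',\dots,t'$. Two diagrams are multiplied by gluing the right points of the first to the left points of the second, and recording which outer points are connected. The diagrams with $t=r$ form the monoid $\mathcal P_r$.

The *rank* of a diagram is the number of its classes that meet both sides. The rank of a product is at most that of each factor. The elements of $\mathcal P_r$ of rank $r$ are the permutations.

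The *support* of $a\in\mathcal P_r$ is the set of $j$ for which $\{j,j'\}$ is not a class of $a$. The elements supported in a set $J$ form a submonoid, and they have rank at least $r-|J|$.

The next two lemmas follow [OAI26]. We include proofs because we need them for partitions.

**Lemma 7.1.** Let $e\in\mathcal P_r$ be an idempotent of rank $t$. Its support has size at most $2(r-t)$. There is an injective, multiplicative, rank-preserving map $\theta:e\mathcal P_re\to\mathcal P_t$ with $\theta(e)=1$. Moreover, for every $J$ there is a set $J'$ with $|J'|\le|J|$ such that $\theta(eae)$ is supported in $J'$ whenever $a$ is supported in $J$.

*Proof.* Write $e=\sigma\tau$ by cutting each of the $t$ two-sided classes at a new middle point. Let $g=\tau\sigma\in\mathcal P_t$. Since $\sigma g\tau=e$ has rank $t$, the diagram $g$ is a permutation. Also $g^3=\tau e^2\sigma=g^2$, so $g=1$.

Put $\theta(z)=\tau z\sigma$. This map is multiplicative on $e\mathcal P_re$. It is injective and preserves rank because $\sigma\theta(z)\tau=z$.

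In the gluing $\tau\sigma=1$, let $D_p\subseteq\{1,\dots,r\}$ be the set of glued points connected to $p$. These $t$ sets are nonempty and disjoint. If $D_p$ misses the support of $a$, then $\{p,p'\}$ is a class of $\tau a\sigma=\theta(eae)$. So we may take $J'=\{p:D_p\cap J\ne\emptyset\}$.

At least $2t-r$ of the sets $D_p$ are singletons. If $D_p=\{j\}$, the $p$th two-sided class of $e$ is $\{j,j'\}$. This bounds the support of $e$. ∎

**Lemma 7.2.** If a submonoid of $\mathcal P_r$ maps homomorphically onto $\mathcal B_H$, where $h=|H|\ge2$, then $r\ge2^{\lfloor(h-2)/15\rfloor}$.

*Proof.* Let $\Phi:S\to\mathcal B_H$ be the map. Let $a\in S$ have image $I\cup\{(x,y)\}$ with $x\ne y$, and let $c$ be the size of its support. We show $c\ge2^{\lfloor(h-2)/15\rfloor}$ by induction on $h$. For $h<17$ this holds because $a\ne1$.

To *localize* at an idempotent $e\in S$ is to replace $S$ by $\theta(eSe)$ and each element $z$ by $\theta(eze)$. The new monoid maps onto $\Phi(e)\Phi(S)\Phi(e)$, and the sizes of common supports do not grow. Every idempotent of the image has an idempotent preimage, obtained by taking a power.

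First localize at an idempotent of least rank with image $I$. Now every element whose image is a permutation has a power of full rank, so it is itself a permutation. Conjugating $a$ gives, for all $x\ne y$, an element $a_{xy}$ with image $I\cup\{(x,y)\}$ and support of size at most $c$.

Choose disjoint sets $U,V,\{z\}\subseteq H$ with $|U|=|V|=8$. The products $a_{uz}a_{zv}$, for $u\in U$ and $v\in V$, are supported in one set of size at most $16c$. Localize at an idempotent with image $I_{H\setminus\{z\}}$. We obtain elements $g_1,\dots,g_{64}$, each of whose images adds a different pair of $U\times V$ to the identity. They are supported in one set $J$ with $|J|\le16c$.

Let $b_0=1$, and let $b_i$ be an idempotent power of $b_{i-1}g_ib_{i-1}$. The image of $b_i$ adds the first $i$ pairs to the identity. All $b_i$ are supported in $J$, so at some step $i$ the rank falls by at most $c/4$. Localize at $b_{i-1}$. By Lemma 7.1, the support of $b_i$ now has size at most $c/2$.

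Let $(u,v)$ be the $i$th pair. Obtain $H'$ from $H$ by deleting $z$ and all of $U\cup V$ except $u$ and $v$. Put $E=\Phi(b_{i-1})$ and $D=I_{H'}$. Then $DED=D$, so $F=EDE$ is idempotent and $DFD=D$. Localize once more, at an idempotent with image $F$.

For $X,Y\in F\mathcal B_HF$ we have $XDY=XFY=XY$. So $X\mapsto DXD$ is a homomorphism to $\mathcal B_{H'}$. It is onto, since it sends $FXF$ to $X$ for $X\in\mathcal B_{H'}$. It sends the image of the localized $b_i$ to $D\cup\{(u,v)\}$. As $|H'|=h-15$, the inductive hypothesis gives $c/2\ge2^{\lfloor(h-17)/15\rfloor}$. ∎

### 7.2 Hiding

Let $\Gamma_H$ be the alphabet with letters $\mathrm{add}(x,y)$ and $\mathrm{del}(x)$, for $x,y\in H$. They denote the relations $I_H\cup\{(x,y)\}$ and $I_{H\setminus\{x\}}$. Write $[g]$ for the product denoted by a word $g$. For a set $W$, write $\mathrm{del}(W)$ for a word that deletes all its elements. We always have $1\in H$, and we write $\iota$ for the identity letter $\mathrm{add}(1,1)$.

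The next lemma gives up a few points in order to make all operations on the remaining points indistinguishable to a given monoid.

**Lemma 7.3.** Let $\mu$ be a homomorphism from $\Gamma_H^*$ to a finite monoid, no submonoid of which maps onto $\mathcal B_k$. Suppose $|H|>2k$. Then there are a set $H'\subseteq H$ of size $|H|-2k$ containing 1, and nonempty words $c_\gamma$ for $\gamma\in\Gamma_{H'}$, such that

1. $[c_\gamma]$ is the relation on $H'$ denoted by $\gamma$, and
2. all $\mu(c_\gamma)$ are equal to one idempotent.

*Proof.* Choose disjoint $k$-element sets $K$ and $\hat K=\{\hat y:y\in K\}$ in $H\setminus\{1\}$. Let $H'$ be the rest of $H$. For $X\in\mathcal B_K$, the word
$$t_X=\mathrm{del}(\hat K)\ \prod_{(x,y)\in X}\mathrm{add}(x,\hat y)\ \ \mathrm{del}(K)\ \prod_{y\in K}\mathrm{add}(\hat y,y)\ \ \mathrm{del}(\hat K)$$
denotes $X\cup I_{H'}$.

By hypothesis, the $\mu$-image of a concatenation of such words does not determine its product on $K$. So there are concatenations $u,v$ and points $p,q\in K$ with
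$$\mu(u)=\mu(v),\qquad (p,q)\in[u]\setminus[v].$$

Let $Z=\mathrm{del}(K\cup\hat K)$. For each $\gamma\in\Gamma_{H'}$ we define an *active* word and an *idle* word, by filling the box as follows.

| $\gamma$ | word | active | idle |
|---|---|---|---|
| $\mathrm{add}(x,y)$ | $Z\ \mathrm{add}(x,p)\ \square\ \mathrm{add}(q,y)\ Z$ | $u$ | $v$ |
| $\mathrm{del}(x)$ | $Z\ \mathrm{add}(x,p)\ \mathrm{del}(x)\ \square\ \mathrm{add}(q,x)\ Z$ | $v$ | $u$ |

The active word denotes the relation of $\gamma$ on $H'$, and the idle word denotes $I_{H'}$. The two have the same $\mu$-image.

List $\Gamma_{H'}$ in a fixed order. Let $d_\gamma$ concatenate, in this order, the active word of $\gamma$ and the idle words of all other letters. All $d_\gamma$ have the same image $f$. Choose $N\ge1$ with $f^N$ idempotent, and put $c_\gamma=d_\gamma d_\iota^{N-1}$. ∎

### 7.3 Codings

**Definition 7.4.** A *coding* over $H$ assigns a trace $w(a)$, called a *block*, to each $a\in\Gamma_H\cup\{\triangleright,\triangleleft\}$. We extend $w$ to words by concatenation and require, for all $g\in\Gamma_H^*$,
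$$w(\triangleright g\triangleleft)\in\mathcal L(\mathrm{live}_n)\iff(1,1)\in[g].$$
The coding *settles* a formula if, on these traces, its truth value at a position depends only on the letter of the block and the offset within it.

There is a coding over $\{1,\dots,n\}$. The four relations of Section 4.2 generate all permutations, and hence, by conjugation, all additions and deletions. Let $w(\triangleright)$ denote the identity, and let $w(\triangleleft)$ be a single position, the only one where *end* holds. Every coding settles all propositional formulas.

Given words $c_\gamma$ as in Lemma 7.3, the *refinement* of $w$ is
$$w'(\gamma)=w(c_\gamma),\qquad w'(\triangleright)=w(\triangleright c_\iota),\qquad w'(\triangleleft)=w(c_\iota\triangleleft).$$
It is a coding over $H'$, and it settles every formula that $w$ settles.

## 8. Main Proofs

We use two standard facts about first-order logic on words [Str94]. First, agreement on all sentences of quantifier rank at most $q$ is a congruence whose quotient monoid is finite and aperiodic. Second, the truth of a formula $\xi(x)$ of rank at most $q$ depends only on the letter at $x$ and the congruence classes of the words before and after $x$.

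**Lemma 8.1.** Let $\varphi$ be a deterministic formula with $s\ge1$ states, and put $k=17+15\lfloor\log 2s\rfloor$. Suppose that a coding over $H$ settles all subformulas of $\varphi$ of depth at most $d$, and that $|H|>2k+4$. Then a coding over $|H|-2k-4$ points settles all subformulas of depth at most $d+1$.

*Proof.* Consider the automata of the modal subformulas of depth $d+1$. Call a transition *deep* if its condition has depth $d+1$. Each state has at most one deep transition.

The *skeleton* of these automata behaves as follows. It takes a transition that is not deep if the condition of one holds. Otherwise it takes the deep transition, if there is one, without checking its condition. By determinism, the real walk is the skeleton's walk, cut off at the first deep transition whose condition fails. The moves of the skeleton within a block depend only on the letter of that block.

*Step 1: hiding from the skeleton.* Give each side of a block one port for every pair of a state and a direction. There are $r\le2s$ ports on each side. Draw an edge from each configuration to its skeleton successor, or to the appropriate exit port if the move leaves the block. Draw an edge from each entry port to the configuration it enters.

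For $\gamma\in\Gamma_H$, let $\mu(\gamma)\in\mathcal P_r$ record which ports of $w(\gamma)$ are connected when directions are ignored. The product $\mu(g)$ then records the same information for $w(g)$.

Every vertex has at most one outgoing edge, and exit ports have none. So an entry port leads to an exit port exactly when the two are connected. Thus $\mu(g)$ determines whether and how a walk that enters $w(g)$ leaves it.

By Lemma 7.2, no submonoid of $\mathcal P_r$ maps onto $\mathcal B_k$. Apply Lemma 7.3 and refine the coding, losing $2k$ points. All nonempty sequences of inner blocks now have the same entry and exit behavior.

*Step 2: first-order definability.* Fix up to three blocks in a coded trace, and a skeleton walk that starts in one of them. By Step 1, the sequence of configurations that it visits in these blocks is determined by

- the letters of these blocks,
- their order, and
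- which of them are adjacent to each other or to the two end blocks.

A configuration is given by a position of $\triangleright g\triangleleft$ together with an offset and a state, and these range over finite sets. So the following relations are first-order definable on $\triangleright g\triangleleft$: "the skeleton's walk from $u$ visits $v$", and "it visits $v'$ before its first visit to $v$".

It follows by structural induction that the truth of each subformula of depth at most $d+1$, at a given offset of block $x$, is a first-order property of $x$. Settled formulas and Boolean combinations are immediate. A formula $\langle\alpha\rangle\chi$ of depth $d+1$ says that the skeleton visits an accepting configuration $v$ where $\chi$ holds, and that every deep transition taken before the first visit to $v$ has a true condition. This is first-order by the preceding paragraph and the inductive hypothesis. Boxes are dual.

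*Step 3: hiding from first-order logic.* Let $q$ bound the quantifier ranks of these finitely many definitions. Let $\mu'$ send a word to its congruence class for rank $q$. No submonoid of an aperiodic monoid maps onto $\mathcal B_2$, which contains a group of order two. Apply Lemma 7.3 to $\mu'$ and refine again, losing four points.

The newly coded words have the form $\triangleright c_\iota c_{\gamma_1}\cdots c_{\gamma_m}c_\iota\triangleleft$. Every nonempty product of words $c_\gamma$ has the same class. So, at any letter of such a word, the classes of the prefix and suffix depend only on the letter of the new block containing it and its offset there. All subformulas of depth at most $d+1$ are therefore settled. ∎

**Theorem 8.2.** Let $n\ge2$. If a deterministic formula of depth $d$ with $s$ states has the same language as $\mathrm{live}_n$, then
$$n\le d\,(38+30\log 2s).$$

*Proof.* No coding settles such a formula, since its value at position 0 differs between $w(\triangleright\,\iota\,\triangleleft)$ and $w(\triangleright\,\mathrm{del}(1)\,\triangleleft)$. In particular it is not propositional, so $d,s\ge1$.

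Take $k$ as in Lemma 8.1. If $n>d(2k+4)$, then $d$ applications of that lemma to the initial coding settle the formula. Hence $n\le d(2k+4)\le d(38+30\log2s)$. ∎

**Theorem 8.3.** Consider translations of simple formulas with $n\ge2$ states into deterministic formulas with the same language. Let $\lambda$ be as in Theorem 6.4.

1. Size $\lambda\cdot2^{O(n^{2/3}\log^2n)}$ always suffices, and $\mathrm{live}_n$ requires size at least $2^{\sqrt{n/30}-2}$.
2. With polynomially many states, depth $n+1$ always suffices, and $\mathrm{live}_n$ requires depth $\Omega(n/\log n)$.

*Proof.* The upper bounds are Theorems 6.4 and 5.2. The lower bound on depth is immediate from Theorem 8.2.

For the lower bound on size, let $\varphi$ be a deterministic formula for $\mathrm{live}_n$, and put $x=\log|\varphi|$. Lemma 4.4 gives $d\le x+1$ and $\log2s\le x+1$. By Theorem 8.2,
$$n\le(x+1)\big(38+30(x+1)\big)\le30(x+2)^2 .\qquad ∎$$

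## 9. Conclusion

The nondeterminism of ALDL$_f$ gives a superpolynomial gain in size, already for a single test-free forward automaton. For such automata, nested tests and backward moves keep the gain subexponential. With sharing, the gain is only polynomial throughout the logic, but almost linear branching depth is then unavoidable in the worst case.

The size lower bound relies on the convention of [SV25] that $\psi?$ and $(\neg\psi)?$ are paid for separately. The trade-off of Theorem 8.2 does not depend on that convention.

We have not closed the gap between the exponents $1/2$ and $2/3$. We also do not know whether the subexponential bound without sharing extends from simple formulas to all of ALDL$_f$.
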